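# The Dimension of the Empirical Distribution of Correlated Normal Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation can keep the empirical cumulative distribution function (ecdf) of jointly normal, marginally standard z-scores random in the limit. Empirical null methods try to describe this randomness with a few parameters. This work determines how many are needed, allowing any locally Lipschitz parametrization. Suppose that the ecdf converges in distribution, as it always does along a subsequence, and let $K$ be the number of eigenvalues of the correlation matrix that grow in proportion to the number of variables. First, we show that the limit lies in a finite-parameter family if and only if $K$ is finite; otherwise every such family has probability zero. Next, we show that the smallest number $d$ of parameters need not equal $K$. Any $K$ limiting eigenvalues are compatible both with $d=K$ and with $d\le 1+\log_2K$, while some force $d\ge(1-o(1))\log K/\log\log K$. If the factor loadings lie on an algebraic set of dimension $m$, or on an analytic image of an $m$-dimensional cube, then $d\ge K/(m+1)$, and this bound is sharp. When the correlation matrix is known, $d$ is the number of non-vanishing eigenvalues of a matrix computed from one vector of z-scores. Finally, the limit is normal with positive probability only if the correlation is asymptotically exchangeable.

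**Keywords:** empirical null; strong correlation; factor analysis; dimension reduction; anti-concentration; model misspecification

## 1 Introduction

In large-scale testing, the histogram of $p$ null z-scores can be far from the standard normal density even when each z-score is exactly $N(0,1)$. Efron (2004, 2007) identified correlation as one cause and proposed fitting a normal distribution with free mean and variance, the empirical null. Schwartzman (2010) expanded the histogram in a Gram–Charlier series. Sun and Stephens (2018) observed that the inflation caused by correlation does not look normal, and fitted ten terms of that series instead. Each of these proposals describes the effect of correlation with a fixed number of parameters.

Azriel and Schwartzman (2015) asked what that number should be. They approximated the ecdf by a normal mixture driven by latent variables, building on the factor model of Fan et al. (2012). They showed that at least $K$ latent variables are needed, where $K$ counts the eigenvalues of order $p$, and that $K$ suffice under a regularity condition. They called $K$ the asymptotic dimension and distinguished three regimes: $K=0$, finite $K$ and infinite $K$. Related work has studied the first regime in detail (Delattre and Roquain, 2016; Hou, 2019) and has used the finite factor limit to analyze false discovery rates (Sun, 2026).

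The lower bound of Azriel and Schwartzman concerns latent variables that enter linearly, through a decomposition of the correlation matrix. An empirical null is under no such restriction. Its parameters may be nonlinear functions of very many factors, as the variance of the histogram is. Their bound therefore leaves open how many parameters the histogram really has, and even whether that number is infinite in the third regime.

Two correlation structures show that the distinction matters. In both, $\mathrm{cor}(Z_i,Z_j)=\rho\langle u_i,u_j\rangle$ for $i\ne j$, where the $u_i$ are unit vectors in $\mathbb R^3$.

a. *Three blocks:* the $u_i$ cycle through the three coordinate vectors.

b. *A sphere:* the $u_i$ are spread uniformly over the unit sphere.

Each structure has three large eigenvalues, all asymptotic to $\rho p/3$. In case (a) the limiting histogram has three freely moving components. In case (b) it depends on the three factors only through their Euclidean norm, so it has one parameter.

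In this article we define the dimension $d$ of the limiting ecdf as the smallest number of parameters in any locally Lipschitz family that contains it, and we identify $d$ for every correlation structure. The three regimes turn out to be properties of the histogram itself. In particular, no finite-parameter empirical null is asymptotically correct in the third regime. Within the second regime, however, $K$ can overstate $d$ exponentially, whatever the eigenvalues are. We show that this collapse is nearly the largest that can be achieved for all eigenvalues, and that it cannot occur for analytic fields on a low-dimensional domain. To our knowledge, no earlier result bounds the number of parameters from below over all such families.

Section 2 gives the definitions and Section 3 the main results. Section 4 explains how to read the dimension from data, Section 5 presents examples, and Section 6 discusses what remains open. The proofs are collected in the supplementary material at the end.

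## 2 The limiting distribution

### 2.1 Definition

For each $p$, let $(Z_1,\dots,Z_p)\sim N(0,R_p)$, where $R_p=(r_{ij})$ is a correlation matrix, and let $\hat F_p$ be the ecdf. We identify distributions with their distribution functions and use the bounded Lipschitz distance
$$\beta(G,G')=\sup\Big\{\Big|\int\psi\,d(G-G')\Big|:\ |\psi|\le1,\ \psi\text{ is 1-Lipschitz}\Big\}.$$
It metrizes weak convergence and is at most the 1-Wasserstein distance.

**Definition 1**—A *$d$-parameter model* is a family of distributions $\{G_\theta:\theta\in\Theta\}$, with $\Theta\subseteq\mathbb R^d$, such that $\theta\mapsto G_\theta$ is locally Lipschitz for $\beta$. The *dimension* $\dim F$ of a random distribution $F$ is the smallest $d$ for which some $d$-parameter model contains $F$ almost surely. It is $\infty$ if there is no such $d$.

The model may be tailored to the correlation structure. Some regularity is indispensable, since otherwise one real number could encode any distribution.

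### 2.2 Loadings

Let $\lambda_1^{(p)}\ge\lambda_2^{(p)}\ge\cdots$ be the eigenvalues of $R_p/p$, padded with zeros. The eigendecomposition of $R_p$ gives
$$Z_i=\langle v_i,W\rangle,$$
where $W=(W_1,W_2,\dots)$ has independent standard normal entries and the *loadings* $v_i$ are unit vectors in $\ell^2$. Let $\mu_p$ be the empirical distribution of the $v_i$.

Give the unit ball of $\ell^2$ the topology of coordinatewise convergence. Let $\mathcal M$ be the set of probability measures $\mu$ on this ball such that
$$\int v_kv_l\,d\mu=\lambda_k\,I(k=l),\qquad \lambda_1\ge\lambda_2\ge\cdots,$$
where $v_k$ now denotes the $k$th coordinate of $v$. Then $\mu_p\in\mathcal M$, with $\lambda_k=\lambda_k^{(p)}$. We call $(\lambda_k)$ the *spectrum* of $\mu$ and write $K$ for the number of its positive terms.

Given $\mu\in\mathcal M$, let $V\sim\mu$, $\xi\sim N(0,1)$ and $W$ be independent, and put
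$$Y=\langle V,W\rangle+(1-|V|^2)^{1/2}\xi .\tag{1}$$
Let $F_\mu$ be the conditional distribution of $Y$ given $W$, and let $M_n=E[Y^n\mid W]$ be its moments. Observe that $F_{\mu_p}=\hat F_p$.

**Proposition 1**

i. Every sequence $R_p$ has a subsequence along which $\mu_p$ converges weakly to some $\mu\in\mathcal M$ and $\hat F_p$ converges in distribution to $F_\mu$.

ii. If $\hat F_p$ converges in distribution to $F$, then $F$ has the law of some $F_\mu$. All such $\mu$ have the same spectrum, and $\lambda_k^{(p)}\to\lambda_k$ for each $k$.

iii. For every $\mu\in\mathcal M$ with $K<\infty$, some sequence $R_p$ has the limit $F_\mu$.

This is the asymptotic representation of Azriel and Schwartzman (2015), without their regularity condition. It is close to known descriptions of exchangeable Gram matrices and random projections (Dovbysh and Sudakov, 1982; Dümbgen and Del Conte-Zerial, 2013), and serves here only as a starting point.

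## 3 General correlation

### 3.1 The limits of a parametric null

Our first result holds for every finite $p$.

**Theorem 1**—Fix an integer $d\ge0$ and numbers $a_1,a_2,\ldots\in(0,1]$. There exist $k^*,C,c>0$, depending only on $d$ and $(a_k)$, such that the following holds whenever $\lambda_k^{(p)}\ge a_k$ for all $k\le k^*$.

i. For any distributions $G_1,\dots,G_N$ and $0<\varepsilon\le1/2$,
$$P\Big\{\min_l\beta(\hat F_p,G_l)\le\varepsilon\Big\}\le C\,(N\varepsilon^{d+1/2})^c .$$

ii. Therefore, for any model with $\Theta\subseteq[0,1]^d$ and Lipschitz constant at most $L$, where $L\ge1$,
$$P\Big\{\inf_\theta\beta(\hat F_p,G_\theta)\le\varepsilon\Big\}\le C\,(L^d\sqrt\varepsilon)^c .$$

The infimum covers every way of estimating $\theta$. The proof rests on the bound $|v|\le1$. It makes each linear combination of the first $k$ loadings bounded, while for large $k$ some combination must have a heavy tail relative to its variance. Adding combinations with successively heavier tails lets us move $d+1$ moments of the histogram independently.

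A two-groups fit attributes to signal whatever the null component cannot explain. Since $\beta\{(1-\pi)G+\pi H,G\}\le2\pi$, Theorem 1 has the following consequence when there is no signal at all.

**Corollary 1**—Suppose that $\liminf_p\lambda_k^{(p)}>0$ for every $k$. Consider models as in Theorem 1(ii), possibly depending on $p$, with $d$ and $L$ fixed. If data-dependent $\hat\pi,\hat\theta,\hat H$ satisfy
$$\beta\{\hat F_p,(1-\hat\pi)G_{\hat\theta}+\hat\pi\hat H\}\to0\quad\text{in probability},$$
then the fitted non-null proportion $\hat\pi$ is bounded away from zero in probability.

### 3.2 The dimension of the limit

**Theorem 2**—Let $\mu\in\mathcal M$ and $d=\dim F_\mu$.

i. We have $d=0$ if and only if $K=0$, and $d=\infty$ if and only if $K=\infty$. Otherwise $1\le d\le K$.

ii. Every model with fewer than $d$ parameters contains $F_\mu$ with probability zero.

iii. If $K<\infty$, then the $M_n$ are polynomials in $w=(W_1,\dots,W_K)$, and
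$$d=\max_{w\in\mathbb R^K}\dim\operatorname{span}\{\nabla M_n(w):n\ge1\}.\tag{2}$$

Thus a model with too few parameters fails on almost every realization. The span in (2) is that of the inverse regression curve $z\mapsto E[V\mid Y=z,W=w]$. Curves of this kind are familiar from sufficient dimension reduction (Li, 1991), and their linearity is related to spherical symmetry (Eaton, 1986).

### 3.3 Dimension reduction

How far can $d$ fall below $K$? We give one answer in terms of the geometry of the loadings and one in terms of the spectrum. When $K<\infty$ we regard $\mu$ as a measure on $\mathbb R^K$.

**Theorem 3**—Let $1\le K<\infty$. Suppose that the support of $\mu$ is contained in a real algebraic set of dimension $m$, or in the image of $[0,1]^m$ under a real-analytic map. Then
$$\dim F_\mu\ge K/(m+1).$$
For every $m$, and every $K$ divisible by $m+1$, equality is attained by a measure with algebraic support.

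The case $m=0$ shows that $d=K$ for finitely many exchangeable blocks. The proof uses the point of the support at which $\langle v,w\rangle$ is largest, which always belongs to the span of the gradients of the moments of $\langle V,w\rangle$. Such a point can be retained in that span by imposing at most $m+1$ linear conditions on $w$. The remaining freedom is then used to find another point.

**Theorem 4**—Let $1\le K<\infty$, and consider spectra $\lambda_1\ge\dots\ge\lambda_K>0$ with $\sum_k\lambda_k\le1$.

i. Every such spectrum belongs to some $\mu$ with $\dim F_\mu=K$.

ii. Every such spectrum belongs to some $\mu$ with $\dim F_\mu\le1+\lfloor\log_2K\rfloor$.

iii. If $K\ge j!$, there is a nonempty open set of such spectra for which every $\mu$ has $\dim F_\mu\ge j$.

Let $D(K)$ be the largest dimension that a spectrum with $K$ positive terms can force. Parts (ii) and (iii) give
$$(1-o(1))\frac{\log K}{\log\log K}\le D(K)\le1+\log_2K .\tag{3}$$
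For example, any thousand large eigenvalues are compatible with a limiting histogram that has at most ten parameters. No rule based on eigenvalues alone can therefore identify the dimension. The construction in (ii) uses a decomposition of a matrix into logarithmically many projections, due to Choi and Wu (1990).

### 3.4 The normal empirical null

Azriel and Schwartzman (2015) showed that Efron's model is asymptotically exact under exchangeable correlation. We prove a converse. Let $\mathcal N$ be the set of normal distributions, including point masses. Put
$$\Delta_p=p^{-1}\|JR_pJ\|_F,\qquad J=I-p^{-1}\mathbf 1\mathbf 1^T,$$
where $\|\cdot\|_F$ is the Frobenius norm.

**Theorem 5**

i. The cumulants $\kappa_n$ of $\hat F_p$ satisfy $E(\kappa_4+2\kappa_1\kappa_3)=-6\Delta_p^2$.

ii. There is a universal constant $C$ such that, if $\Delta_p>0$ and $0<\varepsilon\le1/2$,
$$P\{\beta(\hat F_p,\mathcal N)\le\varepsilon\}\le C\log(1/\varepsilon)\,(\varepsilon/\Delta_p^2)^{1/4}.$$

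iii. Suppose that $\hat F_p$ converges in distribution to $F$, and let $\bar r$ be the average of the $r_{ij}$. If $p^{-2}\sum_{i,j}(r_{ij}-\bar r)^2\to0$, then $F$ is almost surely normal. Otherwise it is almost surely not normal.

## 4 Estimating the dimension from the data

Although the eigenvalues of $R_p$ do not determine $d$, those of a related matrix do. Let $U_i=1-\Phi(Z_i)$ be the one-sided p-values, and let $S_p$ have entries $\min(U_i,U_j)$. Denote the eigenvalues of $p^{-2}R_pS_p$, which are real and nonnegative, by $\gamma_1^{(p)}\ge\gamma_2^{(p)}\ge\cdots$.

**Proposition 2**—Suppose that $\hat F_p$ converges in distribution to $F$, and let $d=\dim F\le\infty$.

i. For each fixed $j$, $\gamma_j^{(p)}\to0$ in probability if $j>d$, and $\gamma_j^{(p)}$ is bounded away from zero in probability if $j\le d$.

ii. Therefore $\#\{j:\gamma_j^{(p)}>\tau_p\}\to d$ in probability whenever $\tau_p\to0$ slowly enough, at a rate that may depend on the sequence $R_p$.

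When $R_p$ is known, this gives a scree plot for the histogram itself. It requires one vector of null z-scores and no choice of bins or moments.

## 5 Examples

### 5.1 Three equal eigenvalues: dimension 3 or 1

For structure (a) of Section 1, the limit is the equal mixture of the distributions $N(\sqrt\rho\,W_k,1-\rho)$, $k=1,2,3$, and $d=3$.

For structure (b), a coordinate of a uniform point on the sphere in $\mathbb R^3$ is uniform on $[-1,1]$. The limit is therefore the uniform distribution on $[-T,T]$ convolved with $N(0,1-\rho)$, where $T^2=\rho(W_1^2+W_2^2+W_3^2)$. Here $d=1$.

### 5.2 Three distinct eigenvalues: dimension 2

Let $u=(\sqrt{2/3},0,\sqrt{1/3})$ and $u'=(2\sqrt2/3,0,-1/3)$, and let $\Pi$ project onto the span of $u$ and $(0,1,0)$. Then
$$\operatorname{diag}(4,2,1)=2\Pi+3u'u'^T .$$
Spread $4/7$ of the loadings uniformly on the circle of radius $\sqrt\rho$ in the range of $\Pi$, and divide the rest equally between $\pm\sqrt\rho\,u'$. The spectrum is $\rho(4,2,1)/7$, and the limit depends only on $|\Pi w|$ and $|\langle u',w\rangle|$. Theorem 3 with $m=1$ shows that $d=2$. Since the eigenvalues are distinct, no continuous rotational symmetry of $\mu$ accounts for the reduction.

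### 5.3 Random fields

Sample a continuous centered Gaussian field with unit variance at equidistributed points of $[0,1]^m$. The ecdf converges to the occupation distribution of the field, and the $\lambda_k$ are the eigenvalues of its covariance operator.

For white noise smoothed with a Gaussian kernel, a standard model in brain imaging, $K=\infty$. No finite-parameter empirical null is then asymptotically correct. If the field is instead a finite expansion in analytic functions, then $K/(m+1)\le d\le K$.

## 6 Summary and extensions

We have shown that a locally Lipschitz parametric family can contain the limiting ecdf exactly when there are finitely many large eigenvalues. The number of parameters is the rank in (2), which depends on the shape of the loading distribution as well as on its spectrum.

Two quantitative questions remain. First, the bounds in (3) differ by a factor of order $\log\log K$, and the spectra in Theorem 4(iii) are obtained by compactness. We conjecture that the upper bound has the correct order. Second, the number $k^*$ in Theorem 1 grows like a tower of exponentials in $d$. The theorem shows that a positive error persists, but it does not show that this error is large in practice. Models whose size grows with $p$, such as lengthening Gram–Charlier series, are not excluded.

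Joint normality enters through the representation (1). We do not treat other joint distributions, or the estimation of $d$ when $R_p$ is unknown.

## Supplementary Material: Proofs

We write $|A|$ for Lebesgue measure and use three standard facts.

* **(F1)** If $Q$ is a nonzero real polynomial of degree at most $n$ in finitely many independent standard normal variables, then $P(|Q|\le t)\le Cn(t/E|Q|)^{1/n}$, with $C$ universal (Carbery and Wright, 2001, Theorem 8).
* **(F2)** If $Q:\mathbb R^n\to\mathbb R^n$ is polynomial, with component degrees at most $q_1,\dots,q_n$ and Jacobian determinant $D$, then $\int_{Q^{-1}(A)}|D|\le q_1\cdots q_n|A|$. This follows from the area formula and Bézout's bound on nondegenerate solutions.
* **(F3)** A linear image of either kind of set in Theorem 3 is a countable union of smooth embedded submanifolds of dimension at most $m$ (Bochnak et al., 1998; Bierstone and Milman, 1988).

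### S.1 Proof of Proposition 1

The unit ball is compact and metrizable, and $\mathcal M$ is closed. Hence $\mu_p\to\mu\in\mathcal M$ along a subsequence. Use the same $W$ for all $p$. For any measure in $\mathcal M$, Bessel's inequality and $\lambda_k\le1/k$ give
$$\sum_{l>k}\Big(\int v_l\,b\,d\mu\Big)^2\le\frac1{k+1}\int b^2d\mu .\tag{4}$$

Let $\psi$ be bounded and 1-Lipschitz, let $\chi$ be the constant 1 or a coordinate function, and put $A_\mu=E[\chi(V)\psi(Y)\mid W]$. Its conditional mean given $W_1,\dots,W_k$ is
$$A_\mu^{(k)}=\int\chi(v)\,E_\xi\,\psi\Big(\sum_{l\le k}v_lW_l+\Big(1-\sum_{l\le k}v_l^2\Big)^{1/2}\xi\Big)d\mu(v).$$
This is bounded and, for fixed $W$, continuous in $\mu$. The Gaussian Poincaré inequality and (4) give
$$E\big(A_{\mu_p}-A_{\mu_p}^{(k)}\big)^2\le1/(k+1).$$
Also $A_\mu^{(k)}\to A_\mu$ in $L^2$ by martingale convergence. Hence $A_{\mu_p}\to A_\mu$ in $L^2$. Taking $\chi=1$ and a countable convergence-determining family of functions $\psi$ proves (i).

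For later use, put $g_\mu(\psi)=E[V\psi(Y)\mid W]$. Taking $\chi$ to be each coordinate and using (4) gives
$$E|g_{\mu_p}(\psi)-g_\mu(\psi)|^2\to0 .\tag{5}$$
Since $Y\sim N(0,1)$, we have $E|g_\mu(\psi)|^2\le\int\psi^2d\Phi$ for every $\mu$. Thus (5) extends to all $\psi\in L^2(\Phi)$.

For (ii), note that $M_2=1+\sum_k\lambda_k(W_k^2-1)$. Its cumulants determine $\sum_k\lambda_k^n$ for all $n\ge2$, and hence the spectrum. All subsequential limits in (i) therefore have the same spectrum.

For (iii), choose points $u_i$ in the unit ball of $\mathbb R^K$ whose empirical distributions converge to $\mu$. Put $Z_i=\langle u_i,W\rangle+(1-|u_i|^2)^{1/2}\xi_i$, with independent standard normal $\xi_i$. The law of large numbers, conditionally on $W$, gives $\hat F_p\to F_\mu$. ∎

### S.2 Two lemmas and the proof of Theorem 1

For integers $q_1<\dots<q_n$, write $\mathbf M=(M_{q_1},\dots,M_{q_n})$.

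**Lemma 1**—Given distributions $G_1,\dots,G_N$ and $0<\varepsilon\le1/2$, there is a Borel set $A$ with $|A|\le CN\varepsilon^{n-1/2}$ such that, for every $\mu\in\mathcal M$,
$$P\Big\{\min_l\beta(F_\mu,G_l)\le\varepsilon\Big\}\le\sqrt2\,\varepsilon+P(\mathbf M\in A).$$
The constant $C$ depends only on $q_1,\dots,q_n$.

*Proof.* Let $\mathcal T$ consist of the distributions $G$ with $\int e^{z^2/4}dG\le1/\varepsilon$. Since $Ee^{Y^2/4}=\sqrt2$, Markov's inequality gives $P(F_\mu\notin\mathcal T)\le\sqrt2\,\varepsilon$.

Put $\ell=\log(1/\varepsilon)$. Clipping $z$ to $[-4\sqrt\ell,4\sqrt\ell]$ changes the $q$th moment of a member of $\mathcal T$ by $O(\varepsilon)$. The clipped power has supremum and Lipschitz constant $O(\ell^{q/2})$. So two members of $\mathcal T$ within $\varepsilon$ of the same $G_l$ have $q$th moments differing by $O(\varepsilon\ell^{q/2})$. Take $A$ to be the union of the resulting $N$ boxes. ∎

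For a compactly supported measure $\mu$, define the homogeneous polynomials
$$P_q(w)=\int\langle v,w\rangle^q\,d\mu(v).$$

**Lemma 2**—Fix $n\ge1$ and $a_k\in(0,1]$. There are $k^*$, even integers $q_1<\dots<q_n$, and $C,c>0$, depending only on $n$ and $(a_k)$, with the following property. If $\mu\in\mathcal M$ has $\lambda_k\ge a_k$ for $k\le k^*$, then:

i. The vectors $E[VY^{q_i-1}\mid W]$, $i\le n$, are almost surely linearly independent.

ii. $P(\mathbf M\in A)\le C|A|^c$ for every Borel set $A$.

*Proof.* Set $k_1=b_1=1$ and, recursively,
$$B_j=b_j\,a_{k_j}^{-1/2},\qquad b_{j+1}=4nB_j,\qquad k_{j+1}=\lceil9(4nb_{j+1})^{4k_j}\rceil .$$
Put $q_j=2k_j$ and $k^*=k_n$. The norms below are those of $L^q(\mu)$.

*Step 1: linear functions with heavy tails.* This averaging argument is of the kind used by Grothendieck (1954) and Welch (1974). For $k\le k^*$, the functions $e_l=v_l/\sqrt{\lambda_l}$, $l\le k$, are orthonormal. If $\omega$ is uniform on the unit sphere of $\mathbb R^k$, Jensen's inequality gives
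$$E\Big\|\sum_l\omega_le_l\Big\|_{2k}^{2k}=E\omega_1^{2k}\int\Big(\sum_le_l^2\Big)^kd\mu\ \ge\ k^k\prod_{i=0}^{k-1}\frac{2i+1}{k+2i}\ \ge\ \Big(\frac k{3e}\Big)^k .$$
Hence some nonzero $y(v)=\langle v,w\rangle$, with $w\in\mathbb R^k$, satisfies $\|y\|_2\le(3/\sqrt k)\|y\|_{2k}$. For $k\ge9$ and $2\le q\le k$, Hölder's inequality then gives
$$\|y\|_q\le(3/\sqrt k)^{1/q}\|y\|_{2k}.\tag{6}$$

Choose such a function $y_j=\langle\cdot,w_j\rangle$ for $k=k_j$, scaled so that $\|y_j\|_{q_j}=b_j$. Because $|v|\le1$,
$$\|y_j\|_\infty\le|w_j|\le\|y_j\|_2\,a_{k_j}^{-1/2}\le B_j .$$
For $j<i$, this gives $\|y_j\|_{q_i}\le b_i/(4n)$. For $j>i$, (6) gives $\|y_j\|_{q_i}\le\|y_j\|_{q_{j-1}}\le1/(4n)$. In both cases,
$$\|y_j\|_{q_i}\le b_i/(4n),\qquad j\ne i.\tag{7}$$

*Step 2: a nonzero Jacobian.* Put $N_i(t)=\|\sum_jt_jy_j\|_{q_i}/b_i$. At $t=(1,\dots,1)$, (7) gives $N_i\ge3/4$ and $\sum_{j\ne i}|\partial_jN_i|\le1/4$. Euler's identity $\sum_j\partial_jN_i=N_i$ then gives $\partial_iN_i\ge1/2$. By diagonal dominance, $|\det(\partial_jN_i)|\ge4^{-n}$.

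In particular, the $w_j$ are linearly independent. Let $h_1,\dots,h_n$ be an orthonormal basis of their span, and let $D_0(x)$ be the Jacobian determinant of
$$x\mapsto\Big(P_{q_i}\Big(\sum_lx_lh_l\Big)\Big)_{i\le n}.$$
We have $P_{q_i}(\sum_jt_jw_j)=(b_iN_i(t))^{q_i}$ and $|w_j|\le B_j$. So $|D_0|\ge c_1$ at some point with $|x|\le\sum_jB_j$, where $c_1>0$ depends only on $n$ and $(a_k)$.

*Step 3: conditioning.* Write $W=\sum_lx_lh_l+W^\perp$ and condition on $W^\perp$. Then $x$ is standard normal. Almost surely, $M_{q_i}$ is a polynomial in $x$ with leading homogeneous part $P_{q_i}(\sum_lx_lh_l)$.

The Jacobian determinant $D(x)$ of $\mathbf M$ thus has degree $\delta=\sum_i(q_i-1)$ and leading part $D_0$. Equivalence of norms on polynomials of degree at most $\delta$ in $n$ variables gives $E_x|D|\ge c_2>0$, whatever the lower-order terms are. In particular $D\ne0$ almost surely. This proves (i), because
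$$\partial M_{q_i}/\partial x_l=q_i\langle E[VY^{q_i-1}\mid W],h_l\rangle .$$
By (F1) and (F2), for every $\tau>0$,
$$P(\mathbf M\in A\mid W^\perp)\le C\tau^{1/\delta}+q_1\cdots q_n|A|/\tau .$$
Optimizing over $\tau$ proves (ii). ∎

Step 3 is a simple case of the connection between Jacobians and densities of Gaussian polynomials; see Nourdin et al. (2013) and Bogachev et al. (2018).

*Proof of Theorem 1.* Apply both lemmas to $\mu_p$ with $n=d+1$. Decreasing $c$ absorbs the term $\sqrt2\,\varepsilon$ and gives (i). The model in (ii) has an $\varepsilon$-net with $O((L/\varepsilon)^d)$ elements. Apply (i) to this net with radius $3\varepsilon$; for $\varepsilon>1/6$, enlarge $C$. ∎

### S.3 Proof of Theorem 2

*Lower bound.* Suppose that some vector $\mathbf M$ of $n$ moments is absolutely continuous. A model with fewer than $n$ parameters is a countable union of pieces, each covered by $O(\varepsilon^{-(n-1)})$ balls of radius $\varepsilon$. For each piece, the set in Lemma 1 has measure $O(\sqrt\varepsilon)$. Letting $\varepsilon\to0$ shows that the model contains $F_\mu$ with probability zero.

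If $K=\infty$, Lemma 2 with $a_k=\lambda_k$ supplies such a vector for every $n$. Hence $d=\infty$ and (ii) holds.

Now let $K<\infty$, and call the right side of (2) $n$. If $K=0$, then $F_\mu=\Phi$ and $d=0$. Otherwise $M_2$ is nonconstant, so $1\le n\le K$. Some $n\times n$ minor of $(\partial M_q/\partial w_k)$ is a nonzero polynomial, and hence is nonzero almost everywhere. Conditioning on the other $K-n$ coordinates and using (F2) shows that the corresponding $\mathbf M$ is absolutely continuous. Thus $d\ge n$.

*Upper bound.* Write $F_w$ for $F_\mu$ at $W=w$. Then $\beta(F_w,F_{w'})\le|w-w'|$, and $F_w$ is determined by its moments.

Near any point where the chosen minor is nonzero, $\mathbf M$ and the other $K-n$ coordinates form a smooth coordinate system on a box. No moment depends on the last $K-n$ of these coordinates, since otherwise the rank would exceed $n$. On that box, $F_w$ is therefore a locally Lipschitz function of $\mathbf M$ alone.

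Countably many such boxes cover almost all of $\mathbb R^K$. Translating their parameter sets apart in $\mathbb R^n$ produces one $n$-parameter model containing $F_\mu$ almost surely. Hence $d=n$, and all three assertions follow. ∎

### S.4 Proof of Theorem 3

For any compactly supported $\mu$ on $\mathbb R^K$, define
$$N_w=\operatorname{span}\{\nabla P_q(w):q\ge1\},\qquad r(\mu)=\max_w\dim N_w .$$
The rank $r(\mu)$ is invariant under invertible linear maps. The condition $r(\mu)\le j$ says that certain minors vanish identically, so it is preserved under weak limits with uniformly bounded supports. For $\mu\in\mathcal M$, the leading part of $M_q$ is $P_q$, and (2) gives
$$\dim F_\mu\ge r(\mu).\tag{8}$$

Write $r=r(\mu)$ and choose $q_1,\dots,q_r$ such that the exterior product
$$\Omega(w)=\nabla P_{q_1}(w)\wedge\dots\wedge\nabla P_{q_r}(w)$$
is not identically zero. Call $w$ *regular* if $\Omega(w)\ne0$. At a regular point, $v\in N_w$ is equivalent to $v\wedge\Omega(w)=0$.

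**Lemma 3**—Suppose that the support $S$ of $\mu$ is compact, spans $\mathbb R^K$, and lies in a set of either kind in Theorem 3. Then $K\le(m+1)\,r(\mu)$.

The count resembles Terracini's lemma on secant varieties, but the proof uses only convexity.

*Proof.* Let $h(w)=\max_{v\in S}\langle v,w\rangle$. Call $v\in S$ a *maximizer* for $w$ if it attains this maximum.

*Step 1: every maximizer $v$ for $w$ satisfies $v\wedge\Omega(w)=0$.* We may assume that $w$ is regular. Each $\tau\perp N_w$ is the velocity at $w$ of a curve $w(t)$ of regular points on which $P_{q_1},\dots,P_{q_r}$ are constant. Their gradients span $N_{w(t)}$, so every $P_q$ is constant on this curve. The law of $\langle V,w(t)\rangle$ is then constant, and so is $h(w(t))$. Since $\langle v,w(t)\rangle\le h(w(t))$ with equality at $t=0$, we obtain $\langle v,\tau\rangle=0$.

*Step 2: retaining a maximizer.* Let $A$ be an affine subspace and $O$ a nonempty relatively open subset of $A$. We claim that there are $v^*\in S$ and an affine subspace $A'\subseteq A$, of codimension at most $m$ in $A$, such that $v^*$ is a maximizer throughout a nonempty relatively open subset of $A'$ contained in $O$.

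Let $\Pi$ project onto the direction space of $A$. By (F3), $S$ is a countable union of compact sets $S_l$, each with $\Pi S_l$ inside one submanifold of dimension at most $m$. The closed sets $\{w:h(w)=\max_{S_l}\langle v,w\rangle\}$ cover $A$. By Baire's theorem, one of them contains a nonempty relatively open set $O'\subseteq O$. Fix this $l$ and a point $w_1\in O'$.

Let $v^*$ maximize $\langle v,w_1\rangle+\delta|\Pi v|^2$ over $S_l$, and put $w_2=w_1+2\delta\Pi v^*$. For small $\delta>0$, we have $w_2\in O'$ and
$$\langle v-v^*,w_2\rangle\le-\delta|\Pi(v-v^*)|^2,\qquad v\in S_l .$$
Let $\eta$ be in the direction space of $A$ and normal to the submanifold at $\Pi v^*$. Smoothness and compactness give
$$|\langle v-v^*,\eta\rangle|\le C|\eta|\,|\Pi(v-v^*)|^2,\qquad v\in S_l .$$
For all sufficiently small such $\eta$, the point $v^*$ therefore maximizes $\langle v,w_2+\eta\rangle$ over $S_l$. It also does so over $S$, because $w_2+\eta\in O'$. This proves the claim.

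*Step 3: induction.* We construct independent points $v^1,\dots,v^j$ and an affine subspace $A_j$ with the following properties:

* $A_j$ contains a regular point and has codimension at most $j(m+1)$;
* the directions of $A_j$ are orthogonal to $v^1,\dots,v^j$;
* $v^i\wedge\Omega=0$ on $A_j$ for every $i\le j$.

Start with $A_0=\mathbb R^K$. Suppose that $A_j$ has a nonzero direction $\eta$. Since $S$ spans, we may choose its sign so that $h(\eta)>0$. Far along this direction, all maximizers satisfy $\langle v,\eta\rangle>0$. Regular points are open and dense in $A_j$, so we can choose a relatively open set $O$ of regular points with this property.

Step 2 gives $v^{j+1}$ and $A'$. The new point is independent of the earlier ones, since it is not orthogonal to $\eta$. By Step 1, the polynomial $v^{j+1}\wedge\Omega$ vanishes on an open subset of $A'$, and hence on all of $A'$. Obtain $A_{j+1}$ by intersecting $A'$ with the hyperplane orthogonal to $v^{j+1}$ through a regular point of $A'$.

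At a regular point of $A_j$, all the $v^i$ lie in $N_w$, so $j\le r$. The construction must therefore end with $A_j$ a single point, and then $K\le r(m+1)$. ∎

Lemma 3 and (8) give the inequality in Theorem 3. For equality, let $\mu$ be the equal mixture of the uniform distributions on the unit spheres of $K/(m+1)$ mutually orthogonal subspaces of dimension $m+1$. Then $F_\mu$ depends only on the norms of the projections of $W$ onto these subspaces. ∎

### S.5 Proof of Theorem 4

Put $\Lambda=\sum_k\lambda_k$.

*Part (i).* Give mass $\lambda_k/\Lambda$ to $\sqrt\Lambda$ times the $k$th coordinate vector, and apply Theorem 3 with $m=0$.

*Part (ii).* We use the halving idea of Choi and Wu (1990). Let $B$ be positive semidefinite, with positive eigenvalues $b_1\ge\dots\ge b_k$, and put $c=b_{\lceil k/2\rceil}$. Pair the $i$th and $(k+1-i)$th eigenvectors.

In each resulting plane, the two eigenvalues lie on opposite sides of $c$, weakly. So the plane contains a unit vector $u$ with $c\,u^TB^{-1}u=1$, the inverse being taken on that plane. There, $B-c\,uu^T$ is positive semidefinite of rank one. Let $\Pi$ project onto these vectors $u$, together with the middle eigenvector if $k$ is odd. Then $B-c\Pi$ is positive semidefinite of rank $\lfloor k/2\rfloor$.

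Iterating gives
$$\operatorname{diag}(\lambda_1,\dots,\lambda_K)=\sum_{l=1}^nc_l\Pi_l,\qquad c_l>0,\quad n=1+\lfloor\log_2K\rfloor .$$
Let $\mu$ mix the uniform distributions on the spheres of radius $\sqrt\Lambda$ in the ranges of the $\Pi_l$, with weights $c_l\operatorname{rank}(\Pi_l)/\Lambda$. It has the required spectrum, and $F_\mu$ is a Lipschitz function of $(|\Pi_lW|)_{l\le n}$.

*Part (iii).* We need one more lemma.

**Lemma 4**—Let $\mu$ have compact support $S$ spanning $\mathbb R^K$. Write $v=(u,s)$ with $u\in\mathbb R^k$, and suppose that $|u|=1$ on $S$. If $\mu$ and its $u$-marginal have the same rank $r$, then $K\le rk$.

*Proof.* Choose $\Omega$ so that the first $k$ coordinates of its $r$ gradients are independent at $(w',0)$ for some $w'$. This then holds for all $w'$ in a dense open subset $G$ of $\mathbb R^k$. For $w'\in G$, the map $v\mapsto u$ is injective on $N_{(w',0)}$.

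Since $\nabla P_q\wedge\Omega=0$ for every $q$,
$$\int v\wedge\Omega(w)\,e^{\langle v,w\rangle}d\mu(v)=0 .$$
Regard $\Omega(\partial)$ as a homogeneous differential operator in $v$, of order $n$ say. Comparing Taylor coefficients in $w$ shows that $\int v\wedge\Omega(\partial)Q\,d\mu=0$ for every polynomial $Q$.

Let $f$ be a polynomial vanishing on $S$, and take $Q=f^n\phi$ with $\phi$ any polynomial. On $S$,
$$\Omega(\partial)Q=n!\,\phi\,\Omega(\nabla f).$$
Since $\phi$ is arbitrary, we obtain
$$v\wedge\Omega(\nabla f(v))=0\tag{9}$$
on $S$. This is the usual principal symbol computation. Being a polynomial identity, (9) also holds on the smallest real algebraic set $X$ containing $S$.

Let $m=\dim X$. There is an $m$-dimensional manifold $U\subseteq X$ of nonsingular points at which the gradients of the polynomials vanishing on $S$ span the normal space (Bochnak et al., 1998, Section 3.3). After shrinking $U$, the map $v\mapsto u$ has constant rank and sends $U$ onto a submanifold $U_0$ of the unit sphere of $\mathbb R^k$.

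Each $u\in U_0$ is itself normal to $U_0$ at $u$. The normal spaces of $U_0$ in $\mathbb R^k$ therefore contain a tubular neighborhood of $U_0$. In particular, the normal space at some $u_0$ contains a point $w'\in G$.

The vector $(w',0)$ is normal to $U$ at every $v\in U$ lying over $u_0$. By (9), all these points belong to $N_{(w',0)}$, so there is only one of them. Hence $m=\dim U_0\le k-1$, and Lemma 3 gives $K\le rk$. ∎

We now prove by induction on $j$ that, for each $K\ge j!$, some spectrum with $K$ positive terms and sum one forces $r(\mu)\ge j$. For $j=1$ this is clear.

Let $\lambda$ be such a spectrum of length $k=j!$, and let $K\ge(j+1)!$. Note that $K>jk$. For small $\eta>0$, consider the spectrum consisting of $(1-\eta)\lambda$ followed by $K-k$ terms equal to $\sigma^2=\eta/(K-k)$. Suppose that, for a sequence $\eta\to0$, some measure $\mu_\eta$ with this spectrum has $r(\mu_\eta)\le j$. We derive a contradiction.

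Write $v=(u,s)$ as in Lemma 4. Along a subsequence, the law of $u$ converges to a measure $\mu_0$ with spectrum $\lambda$. Since $\sum_l\lambda_l=1$, it is supported on the unit sphere. By the induction hypothesis, $r(\mu_0)\ge j$.

*The variables $s/\sigma$ are uniformly bounded.* Choose $w_0\in\mathbb R^k$, a $j$-dimensional subspace $E\subseteq\mathbb R^k$ and $q_1,\dots,q_j$ such that the polynomials $P_{q_i}$ of $\mu_0$ have an invertible Jacobian along $E$ at $w_0$. Let $\psi_i$ be smooth, with bounded first and second derivatives, and equal to $z^{q_i}$ for $|z|\le|w_0|+2$. For a unit vector $y\in\mathbb R^{K-k}$ and $\delta>0$, define
$$\Psi_i(x,t)=\int\psi_i\big(\langle u,w_0+x\rangle+t\delta\langle s/\sigma,y\rangle\big)\,d\mu_\eta,\qquad x\in E,\ 0\le t\le1 .$$

The variable $\langle s/\sigma,y\rangle$ has second moment one. So replacing $t$ by $0$ changes $\Psi$ and $\partial_x\Psi$ by $O(\delta)$, uniformly in $\eta$, $x$ and $y$. Moreover, $\partial_x\Psi(0,0)$ converges to an invertible matrix, and $\partial_x\Psi(x,0)$ is Lipschitz in $x$, uniformly in $\eta$.

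By the contraction proof of the implicit function theorem, there is a fixed $\delta>0$ with the following property. For all small $\eta$ and all $y$, there is a $C^1$ curve $x(t)$, $0\le t\le1$, with $x(0)=0$ and $|x(t)|\le1$, on which $\Psi$ is constant and $\partial_x\Psi$ is invertible.

Put $w(t)=(w_0+x(t),\,t\delta y/\sigma)$. The $j$ vectors
$$\int v\,\psi_i'(\langle v,w(t)\rangle)\,d\mu_\eta$$
are independent and orthogonal to $w'(t)$. Approximating $\psi_i'$ by polynomials shows that they lie in $N_{w(t)}$. As $r(\mu_\eta)\le j$, they span it. Every $P_q$ of $\mu_\eta$ is therefore constant along the curve, so $\langle V,w(1)\rangle$ and $\langle V,w(0)\rangle$ have the same law. Comparing their suprema gives
$$\delta\,|\langle s/\sigma,y\rangle|\le2|w_0|+1$$
on the support of $\mu_\eta$, as claimed.

*Passing to the limit.* Along a further subsequence, the law of $(u,s/\sigma)$ converges to a compactly supported measure. Its second moment matrix is $\operatorname{diag}(\lambda,I)$, so its support spans $\mathbb R^K$. Its rank is at most $j$, and its $u$-marginal $\mu_0$ has rank at least $j$. Both ranks thus equal $j$. Lemma 4 gives $K\le jk$, a contradiction. This completes the induction.

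Finally, the measures in $\mathcal M$ supported in $\mathbb R^K$ with $r(\mu)<j$ form a compact set, so their spectra form a closed set. The conclusion $r(\mu)\ge j$ therefore holds for all spectra near the one constructed. Now apply (8). ∎

### S.6 Proof of Theorem 5

Let $\bar v=p^{-1}\sum_iv_i$, $c_i=v_i-\bar v$ and $A=p^{-1}\sum_ic_ic_i^T$. Put $b=\langle\bar v,A\bar v\rangle$. Then $\|A\|_F=\Delta_p$. The centered variable $Z_i-\kappa_1=\langle c_i,W\rangle$ has variance
$$\tau_i=1-|\bar v|^2-2\langle c_i,\bar v\rangle .$$
Writing $\bar\tau$ for the average of the $\tau_i$, the Gaussian moment formulas give
$$E\,p^{-1}\sum_i(Z_i-\kappa_1)^4=3\bar\tau^2+12b,\qquad E\kappa_2^2=\bar\tau^2+2\Delta_p^2,\qquad E\kappa_1\kappa_3=-6b .$$
These identities prove (i).

For (ii), we may assume that $\varepsilon$ is small, since $\Delta_p\le1$. Use $\mathcal T$ and $\ell$ from Lemma 1. Suppose that $\hat F_p\in\mathcal T$ is within $2\varepsilon$ of a normal distribution. That distribution puts mass at least $3/4$ on $[-4\sqrt\ell-1,4\sqrt\ell+1]$, so its mean and standard deviation are $O(\sqrt\ell)$.

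Clip at a sufficiently large multiple of $\ell$. For $q\le4$, the $q$th moments of the two distributions are then seen to be $O(\ell^q)$ and to differ by $O(\varepsilon\ell^q)$. The quantity $T=\kappa_4+2\kappa_1\kappa_3$ vanishes for normal distributions. It is a polynomial in the moments, and each of its terms has total order four. Hence $|T|\le C\varepsilon\ell^4$ on this event.

As a function of $W$, $T$ is a polynomial of degree at most four, with $E|T|\ge6\Delta_p^2$. Now (F1) and $P(\hat F_p\notin\mathcal T)\le\sqrt2\,\varepsilon$ give (ii).

For (iii), expanding $r_{ij}=\langle c_i+\bar v,c_j+\bar v\rangle$ gives
$$p^{-2}\sum_{i,j}(r_{ij}-\bar r)^2=\Delta_p^2+2b,\qquad0\le b\le\Delta_p .$$
The stated condition is thus equivalent to $\Delta_p\to0$. If it holds, every limit $\mu$ is a point mass, so $F$ is normal by (1). Otherwise, apply (ii) and the portmanteau theorem along a subsequence with $\Delta_p$ bounded below, and let $\varepsilon\to0$. ∎

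### S.7 Proof of Proposition 2

It suffices to consider subsequences along which $\mu_p\to\mu$. Write $g_\mu(z)=E[V\,I(Y\le z)\mid W]$ and
$$\Gamma_\mu=\int g_\mu(z)\otimes g_\mu(z)\,d\Phi(z).$$
We have $\min(U_i,U_j)=\int I(Z_i\le z)I(Z_j\le z)\,d\Phi(z)$. Hence $p^{-2}R_pS_p$ has the same nonzero eigenvalues as $\Gamma_{\mu_p}$. By (5) and bounded convergence, $\Gamma_{\mu_p}\to\Gamma_\mu$ in trace norm, in probability. It remains to show that $\Gamma_\mu$ has rank $d$ almost surely.

A vector $h$ lies in its kernel exactly when the signed measure
$$B\mapsto E[\langle V,h\rangle I(Y\in B)\mid W]$$
vanishes. This measure is dominated by $|h|F_\mu$, which almost surely has exponential moments. So it vanishes exactly when all its moments do. The rank of $\Gamma_\mu$ is therefore the dimension of the span of the vectors $E[VY^{n-1}\mid W]$, $n\ge1$.

If $K<\infty$, these vectors are $\nabla M_n/n$, and their span has the dimension in (2) almost surely. If $K=\infty$, their span is almost surely infinite-dimensional by Lemma 2(i). This proves (i). Part (ii) follows by taking $\tau_p\to0$ slowly enough that $\gamma_{d+1}^{(p)}/\tau_p\to0$ in probability when $d<\infty$. ∎
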